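# Mitotic Degrees and the First-Order Theory of Intrinsic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic complexity orders classes of languages by weak and strong reducibility. For both reducibilities, the first-order complexity of this ordering is determined. It is shown that the degrees of mitotic explanatorily learnable classes form a dense distributive lattice, and that true second-order arithmetic reduces to the theory of every nontrivial interval of it. The theory of this lattice and the theory of all degrees of explanatorily learnable classes are recursively isomorphic to true second-order arithmetic. The same holds for behaviourally correct learnable classes and for arbitrary classes. For the degrees of explanatorily learnable recursively enumerable classes, and for those of explanatorily learnable indexed families, one obtains true first-order arithmetic. In each of these orderings other than the mitotic lattices, the existential theory is decidable while the $\exists\forall$-theory is undecidable.

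## 1 Introduction

The sum of two infinite cardinals is just their maximum. The reason is that an infinite set has room for two copies of itself, and this turns addition into an order-theoretic operation. Jain and Stephan [12] studied the learning problems which have room for two copies of themselves, the mitotic classes. One might hope that these are ordered as simply as the infinite cardinals. It turns out that they do form a lattice, but one which is as complicated as possible.

The ordering in question is intrinsic complexity. It was introduced by Freivalds, Kinber and Smith [5] for functions and by Jain and Sharma [10] for languages. Jain and Sharma [11] embedded every finite partial order into it and showed that it is not dense. Jain, Kinber and Wiehagen [9] characterized its complete classes. Jain and Stephan [12] pursued the analogy with recursion theory and obtained a counterpart of the Sacks Splitting Theorem.

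In recursion theory, such results lead to the question of how complex the whole first-order theory of the ordering is. For the Turing degrees [22] and the many-one degrees [17], it is as complex as true second-order arithmetic. Related results are known for equivalence relations [1, 2], Weihrauch degrees [14] and separation degrees [3]. For intrinsic complexity, even undecidability does not seem to have been recorded. The following terminology is needed to state the answer.

- A *language* is a recursively enumerable (r.e.) set, $W_0,W_1,\ldots$ is an acceptable numbering of the languages, and $K$ is the halting problem [18].
- A *class* is a set of languages. A class $\{L_0,L_1,\ldots\}$ is *r.e.* if the relation $x\in L_i$ is r.e., and an *indexed family* if this relation is recursive.
- A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers in it, is $L$. Let $T_e$ be a text for $W_e$, uniformly recursive in $e$.
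- A *learner* recursively maps finite sequences to indices. It learns $L$ *explanatorily* [7] if on each text for $L$ its conjectures converge to an index of $L$. It learns $L$ *behaviourally correctly* if on each such text almost all conjectures are indices of $L$. In *finite* learning, only one conjecture is made, and it must be correct.
- A *weak reduction* of $\mathcal X$ to $\mathcal Y$ is a pair $(\Theta,\Psi)$ of general recursive operators with the following property. For each text $T$ of an $L\in\mathcal X$, the sequence $\Theta(T)$ is a text of some $H\in\mathcal Y$, and $\Psi$ turns every sequence converging to an index of $H$ into one converging to an index of $L$. The reduction is *strong* if $H$ depends only on $L$.
- A *splitting* [12] of a class is a partition into two infinite halves such that a recursive classifier, on each text of a member, converges to the number of the half containing it. The class is *mitotic* if both halves of some splitting are equivalent to the class.

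Throughout, $\le$ is one of the two reducibilities, and mitoticity refers to the same one. All results hold for both choices.

**Definition 1.** A *degree* is an equivalence class of nonempty classes under mutual reducibility.

- $\mathbf D_{All}$ is the ordering of all degrees.
- $\mathbf D_{Ex}$ and $\mathbf D_{BC}$ consist of the degrees of explanatorily and behaviourally correct learnable classes, respectively.
- $\mathbf D_{RE}$ and $\mathbf D_{Ind}$ consist of the degrees of explanatorily learnable r.e. classes and explanatorily learnable indexed families, respectively.
- $\mathbf M_{All}$, $\mathbf M_{Ex}$ and $\mathbf M_{BC}$ consist of the degrees of the mitotic classes of the respective kind.

The *theory* of an ordering is the set of first-order sentences in the language $\{\le\}$ which are true in it.

In this paper, it is shown that each $\mathbf M$ is a dense distributive lattice. So a counterpart of the Sacks Density Theorem [20] holds for mitotic classes, although it fails for classes in general. Furthermore, one fixed translation reduces true second-order arithmetic to the theory of every nontrivial interval of $\mathbf M$. The theories of the whole orderings are classified as follows.

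| Ordering | Its theory is recursively isomorphic to |
|---|---|
| $\mathbf M_{Ex},\mathbf M_{BC},\mathbf M_{All}$ | true second-order arithmetic (Corollary 12) |
| $\mathbf D_{Ex},\mathbf D_{BC},\mathbf D_{All}$ | true second-order arithmetic (Theorem 20) |
| $\mathbf D_{RE},\mathbf D_{Ind}$ | true first-order arithmetic (Theorem 18) |

For each $\mathbf D$, undecidability begins exactly at two blocks of quantifiers (Theorem 17).

Several tools have precedents. Proposition 5 parallels a fact about equivalence relations [2, Fact 2.3]. Diagonalizing by the choice of labels is used for Weihrauch degrees in [8, 14], and [14] obtains a density theorem this way. Coding by irreducible components follows Shafer's method for Medvedev degrees [21]. Definability in embedding orders of finite structures is studied in [13, 23]. The additional task here is to separate finite from infinite classes with two quantifier blocks, and for this the maximal-set examples of [12] are used.

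The next remark fixes the form in which reductions are handled.

**Remark 2.** One can replace $\Psi$ by a partial $K$-recursive function $\psi$ which maps every index of $H$ to an index of $L$. Given $\Psi$, let $\psi(e)$ be the limit of $\Psi(e,e,\ldots)$. Given $\psi$, apply its stage $s$ approximation to the $s$-th conjecture. By delaying outputs as in [12, Remark 2], one gets an effective list of pairs $(\Theta_r,\psi_r)$, with all $\Theta_r$ total, which represents every reduction.

An *image* of $L$ under $r$ is the content of $\Theta_r(T)$ for some text $T$ of $L$. Say that $r$ *works on $L$ for $\mathcal Y$* if

- all images of $L$ are in $\mathcal Y$,
- $\psi_r$ maps all their indices to indices of $L$, and
- in the strong case, there is only one image.

Then $\mathcal X\le\mathcal Y$ iff some $r$ works on every member of $\mathcal X$ for $\mathcal Y$. Different languages on which $r$ works have no common image.

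Finitely much output needs only a finite prefix of the input. Hence every reduction from $\mathcal X$ satisfies:

$(*)$ If $D$ is a finite subset of an image of $L\in\mathcal X$, then there is a finite $E\subseteq L$ such that every member of $\mathcal X$ containing $E$ has an image containing $D$.

## 2 The Lattice of Mitotic Degrees

In this and the next section, $\mathbf M$ is one of the three mitotic orderings. A class is called *admissible* if it meets the corresponding learnability requirement. The first step is to describe $\mathbf M$ by cylinders.

Let $k*L=\{2k\}\cup\{2x+1:x\in L\}$, and call $k$ the *label* of this language. The label can be found from any text or index of the language. For $I\subseteq\mathbb N$, let
$$\bigoplus_{k\in I}\mathcal X_k=\{k*L:k\in I,\ L\in\mathcal X_k\}.$$
The sum $\mathcal X\oplus\mathcal Y$ uses the labels $0$ and $1$. The *cylinder* of $\mathcal X$ is $\mathbb N*\mathcal X=\bigoplus_{k\in\mathbb N}\mathcal X$. Admissible classes are closed under subclasses, binary sums and cylinders.

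Write $\mathcal X\preceq\mathcal Y$ for $\mathcal X\le\mathbb N*\mathcal Y$. For nonempty $\mathcal X$, write $[\mathcal X]$ for the degree of $\mathbb N*\mathcal X$.

**Remark 3.** A reduction to a cylinder can store the input label in the output label. This gives the following rules.

(a) $\mathcal X\preceq\mathcal Y$ iff $\mathbb N*\mathcal X\le\mathbb N*\mathcal Y$. In particular, $\preceq$ is transitive.

(b) If reductions witnessing $\mathcal X_k\preceq\mathcal Y$ can be computed from $k\in I$, then $\bigoplus_{k\in I}\mathcal X_k\preceq\mathcal Y$.

(c) Let the members of $\mathcal Z$ have pairwise different labels and let $\mathcal Y\ne\emptyset$. If $\mathcal Z'\preceq\mathcal Y$ for a cofinite subclass $\mathcal Z'$ of $\mathcal Z$, then $\mathcal Z\preceq\mathcal Y$.

For (c), one recognizes the finitely many exceptions by their labels. They are sent to copies of one fixed member of $\mathcal Y$, under output labels reserved for them.

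**Proposition 4.** *The elements of $\mathbf M$ are exactly the degrees $[\mathcal X]$ with $\mathcal X$ nonempty and admissible.*

**Proof.** As noted in [12], cylinders are mitotic: one splits by the parity of the label.

Conversely, let $\mathcal X$ be mitotic with halves $\mathcal X_0,\mathcal X_1$, and let $(\Gamma_a,\gamma_a)$ reduce $\mathcal X$ to $\mathcal X_a$. Given a text of $k*L$, extract $k$ and a text $T$ of $L$, and output $\Gamma_1^k(\Gamma_0(T))$.

To invert this from an index $e$ of the output, use $K$ to find the limit of the classifier on $T_e$. As long as the limit is $1$, replace $e$ by $\gamma_1(e)$ and repeat. The limit $0$ appears after exactly $k$ replacements, and then $\gamma_0(e)$ is an index of $L$. Thus $\mathbb N*\mathcal X\le\mathcal X$. The reverse reduction is trivial. □

A class of the form $\{L:\text{some member of }\mathcal F\text{ is a subset of }L\}$, where $\mathcal F$ is an r.e. list of canonically given finite sets, is called *effectively open*. Let $\mathcal O_0,\mathcal O_1,\ldots$ list these classes.

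**Proposition 5.** *If $\mathcal Z\preceq\mathcal X\oplus\mathcal Y$, then there are $i,j$ with*
$$\mathcal Z\cap\mathcal O_i\preceq\mathcal X,\qquad \mathcal Z\cap\mathcal O_j\preceq\mathcal Y,\qquad \mathcal Z\preceq(\mathcal Z\cap\mathcal O_i)\oplus(\mathcal Z\cap\mathcal O_j).$$

**Proof.** Let $(\Theta,\psi)$ be the given reduction. Its images have the form $k*(a*H)$ with $a\in\{0,1\}$. Say that a finite sequence $\sigma$ *chooses* $a$ if $\Theta$ outputs the inner label $a$ while reading only $\sigma$. Let $\mathcal O_i$ consist of the languages containing the content of some sequence which chooses $0$. Define $\mathcal O_j$ likewise for $1$.

Given a text $T$ of $L\in\mathcal Z\cap\mathcal O_i$, search for a $\sigma$ which chooses $0$ and whose content has appeared in $T$. Then run $\Theta$ on $\sigma T$ and drop the inner label. Since $\sigma T$ is a text of $L$, this can be inverted using $\psi$. In the strong case the result depends only on $L$. So $\mathcal Z\cap\mathcal O_i\preceq\mathcal X$, and the second relation is symmetric.

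For the third relation, wait until a prefix of $T$ chooses some $a$, and output a text of $a*L$. □

**Theorem 6.** *$\mathbf M$ is a distributive lattice.*

**Proof.** By Remark 3, $[\mathcal X\oplus\mathcal Y]$ is the join of $[\mathcal X]$ and $[\mathcal Y]$.

For the meet, take an effective list of total learners which covers all learnable classes [12, Remark 2]. Let $\mathcal U_m$ be the class learnt by the $m$-th learner under the relevant criterion. For $\mathbf M_{All}$, let $\mathcal U_m$ contain all languages. Put
$$\mathcal Z=\bigoplus_{\langle r,s,m\rangle}\{L\in\mathcal U_m: r\text{ works on }L\text{ for }\mathbb N*\mathcal X\text{ and }s\text{ works on }L\text{ for }\mathbb N*\mathcal Y\}.$$
This class is admissible, since a learner can read $m$ from the label. Remark 3(b) gives $\mathcal Z\preceq\mathcal X$ and $\mathcal Z\preceq\mathcal Y$. Every admissible common lower bound, for example $\{\emptyset\}$, is contained in one summand. Hence $[\mathcal Z]$ is the meet.

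By Proposition 5, $z\le x\vee y$ implies $z\le(z\wedge x)\vee(z\wedge y)$. Applying this to $z\wedge(x\vee y)$ gives the distributive law. □

## 3 Intervals

Fix $a<b$ in $\mathbf M$, and admissible classes with $a=[\mathcal A]$ and $b=[\mathcal B]$. Call $x\in[a,b]$ *prime* if, for all $y,z\in[a,b]$, the relation $x\le y\vee z$ implies $x\le y$ or $x\le z$. The first result finds many primes in the interval, without any assumption on the form of $\mathcal A$ and $\mathcal B$. The constructions of this section are not effective.

**Theorem 7.** *There are classes $\mathcal Z_S\subseteq\mathbb N*\mathcal B$ for $S\subseteq\mathbb N$, increasing with $S$ and with $\mathcal Z_\emptyset=\emptyset$, such that the degrees $z_S=[\mathcal A\oplus\mathcal Z_S]$ are prime and*
$$z_S\le z_{S'}\iff S-S'\text{ is finite}.$$

**Proof.** For each $r$ there is an $L_r\in\mathcal B$ such that $r$ does not work on $r*L_r$ for $\mathbb N*\mathcal A$. Otherwise, attaching the label $r$ and then applying $r$ would show $\mathcal B\preceq\mathcal A$. For $R\subseteq\mathbb N$, let
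$$\mathcal S(R)=\{k*L_k:k\in R\},\qquad \mathcal T(R)=\mathbb N*(\mathcal A\oplus\mathcal S(R)).$$
Call $R$ *large* if $\mathcal S(R)\not\preceq\mathcal A$. Then $\mathbb N$ is large, and supersets of large sets are large. By Remark 3(c), finite changes do not affect largeness.

**Construction.** Let $R_0=\mathbb N$. Let $R_{n+1}=\{k\in R_n:k*L_k\in\mathcal O_n\}$ if this set is large, and $R_{n+1}=R_n$ otherwise. So all $R_n$ are large.

Next, finite sets $F_n\subseteq R_n$ and bounds $t_n$ are chosen, starting with $t_0=0$. At stage $n$, put $G=\bigcup_{m<n}F_m$ and do the following for each $r\le n$.

- Choose $k\in R_n$ with $k\ge t_n$ such that $r$ does not work on $k*L_k$ for $\mathcal T(G)$, and put $k$ into $F_n$. Such a $k$ exists because $\{k\in R_n:k\ge t_n\}$ is large and $\mathcal A\oplus\mathcal S(G)\preceq\mathcal A$.
- If $r$ works on $k*L_k$ for $\mathcal T(\mathbb N)$, then some image has the form $j*(1*(k'*L_{k'}))$ with $k'\notin G$. Record one such $k'$.

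Let $t_{n+1}$ exceed all members of $F_n$ and all recorded numbers. Finally, put $\mathcal Z_S=\mathcal S(\bigcup_{n\in S}F_n)$.

**Verification.** A number recorded at stage $n$ lies in no $F_m$ with $m\ne n$. Hence each $r\le n$ fails on some member of $\mathcal S(F_n)$ for the target $\mathcal T(\bigcup_{m\ne n}F_m)$. If $S-S'$ is infinite, it follows that no $r$ witnesses $\mathcal Z_S\preceq\mathcal A\oplus\mathcal Z_{S'}$. If $S-S'$ is finite, Remark 3(c) supplies a reduction.

For finite $S$, the degree $z_S=a$ is prime. So let $S$ be infinite and $\mathcal Z_S\preceq\mathcal X\oplus\mathcal Y$, where $[\mathcal X],[\mathcal Y]\in[a,b]$. Take $i,j$ from Proposition 5. Since $\mathcal Z_S\not\preceq\mathcal A$, the same holds for one of the two pieces, say $\mathcal Z_S\cap\mathcal O_i\not\preceq\mathcal A$.

Almost all labels of $\mathcal Z_S$ lie in $R_i$. Therefore $\{k\in R_i:k*L_k\in\mathcal O_i\}$ is large and equals $R_{i+1}$. Almost all labels of $\mathcal Z_S$ also lie in $R_{i+1}$, so $\mathcal Z_S\cap\mathcal O_i$ is cofinite in $\mathcal Z_S$. Remark 3(c) now gives $\mathcal Z_S\preceq\mathcal X$, and thus $z_S\le[\mathcal X]$. □

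Inclusion modulo finite sets embeds every countable partial order and has antichains of size continuum. This yields the following.

**Corollary 8.** *$\mathbf M$ is dense. Each nontrivial interval contains a copy of every countable partial order and an antichain of size continuum.*

To interpret second-order arithmetic, one needs definable sets all of whose subsets are definable. Proposition 5 provides them, because a class can be taken apart effectively in only countably many ways.

**Definition 9.** A *component* of $p\in[a,b]$ is a prime $x$ such that $x\vee y=p$ and $x\not\le y$ for some $y\in[a,b]$. Let $V(p,c)$ be the set of components of $p$ which are below $c$.

**Proposition 10.** *The components of $p$ form an at most countable antichain. Every set of components of $p$ equals $V(p,c)$ for some $c\in[a,b]$.*

**Proof.** Let $p=[\mathcal P]$ with $\mathcal P$ admissible, and let $x$ be a component with witness $y$. Proposition 5 gives an $i$ such that $x'=[\mathcal A\oplus(\mathcal P\cap\mathcal O_i)]$ satisfies $x'\le x$ and $p\le x'\vee y$. As $x$ is prime and $x\not\le y$, one has $x=x'$. So there are at most countably many components.

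If $u\ge x$ is also a component, then $u\le x\vee y$ and $u\not\le y$. Hence $u=x$, and the components form an antichain. Since no component is below $a$, primeness gives:

$(\dagger)$ No component is below the join of $a$ and finitely many other components.

This settles finite sets of components, and $c=p$ settles the set of all components. So let $x_0,x_1,\ldots$ list an infinite proper subset, where $x_n=[\mathcal A\oplus\mathcal P_n]$ and $\mathcal P_n\subseteq\mathcal P$. Labels $k_0<k_1<\cdots$ will be chosen, and
$$c=[\mathcal C],\qquad\mathcal C=\mathcal A\oplus\{k_n*L:n\in\mathbb N,\ L\in\mathcal P_n\}.$$
For any choice of labels, $\mathcal C$ is admissible and $x_n\le c\le p$ for all $n$.

Fix a representative $\mathcal X$ for each remaining component, and list all pairs $(\mathcal X,r)$. Consider the $n$-th pair when choosing $k_n$. If some member of $\mathcal X$ has an image $j*(1*(k*H))$ under $r$ with $k\notin\{k_0,\ldots,k_{n-1}\}$, then make $k_n$ larger than one such $k$.

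Suppose that $r$ witnesses $\mathcal X\preceq\mathcal C$. Then no such $k$ existed, since it would never be used as a label. So $r$ uses only $\mathcal A$ and the first $n$ summands. Thus $[\mathcal X]\le a\vee x_0\vee\cdots\vee x_{n-1}$, contrary to $(\dagger)$. □

**Theorem 11.** *There is a recursive translation $\varphi\mapsto\varphi'$ such that, for all $a<b$ in $\mathbf M$, a sentence $\varphi$ of second-order arithmetic is true iff $\varphi'$ holds in $([a,b],\le)$.*

**Proof.** Any $p,c,q,d\in[a,b]$ define a graph. Its vertex set is $V(p,c)$, and two different vertices are adjacent iff some member of $V(q,d)$ is above both. By Proposition 10, quantification over all sets of vertices is first-order expressible in $[a,b]$, whatever the four parameters are.

Next it is shown that every graph on $\mathbb N$ arises in this way. Let $(U_i)_{i\in I}$, with $I\subseteq\mathbb N$, be subsets of $\mathbb N$ such that each $U_i-\bigcup_{j\ne i}U_j$ is infinite. Put
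$$p=\Big[\mathcal A\oplus\bigoplus_{i\in I}\mathcal Z_{U_i}\Big].$$
Omitting the $i$-th summand gives a degree $y$ with $p=z_{U_i}\vee y$ and $y\le z_{\bigcup_{j\ne i}U_j}$. By Theorem 7, $z_{U_i}$ is a component of $p$. By Proposition 10, $\{z_{U_i}:i\in I\}=V(p,c)$ for some $c$.

Now choose pairwise disjoint infinite sets $S_i$ for the vertices $i$ and $S_{ij}$ for the edges $\{i,j\}$. Apply the preceding paragraph once to the sets $S_i$ and once to the sets $S_i\cup S_j\cup S_{ij}$. Since
$$z_{S_k}\le z_{S_i\cup S_j\cup S_{ij}}\iff k\in\{i,j\},$$
the resulting parameters define the given graph.

There is a countable graph in which first-order formulas without parameters define a copy of $(\mathbb N,+,\cdot)$ on a set of vertices [2, Theorem 5.4]. Fix such formulas. Let $\varphi'$ say that, for some $p,c,q,d$, they define a structure which satisfies both the second-order Peano axioms and $\varphi$. The set quantifiers range over all subsets, so any such structure is standard. By the above, suitable parameters for the standard structure exist. □

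**Corollary 12.** *The theories of $\mathbf M_{Ex}$, $\mathbf M_{BC}$ and $\mathbf M_{All}$ are recursively isomorphic to true second-order arithmetic.*

**Proof.** By $(*)$, $\{\emptyset,\{0\}\}\not\preceq\{\emptyset\}$, so nontrivial intervals exist. Hence $\varphi$ is true iff some nontrivial interval satisfies $\varphi'$.

Conversely, classes are coded by sets of indices, and learnability and reducibility are definable in second-order arithmetic. Both translations can be made one-one by padding. Myhill's Isomorphism Theorem [18] then gives a recursive isomorphism. □

## 4 Finite Classes

The orderings $\mathbf D$ need a different coding, since sums are no longer joins. Here one can count languages instead. Note that $\mathcal X\le\mathcal Y$ implies $|\mathcal X|\le|\mathcal Y|$.

A finite class is a *forest* if, under inclusion, the members below any given member form a chain. A class *has characteristic sets* if each member $H$ has a finite subset $D_H$ such that every member containing $D_H$ contains $H$. Every finite class has characteristic sets.

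**Proposition 13.** *Let $\mathcal X$ be finite. If there is an injective inclusion-preserving map from $\mathcal X$ to $\mathcal Y$, then $\mathcal X$ is strongly reducible to $\mathcal Y$. Conversely, a reduction from $\mathcal X$ to $\mathcal Y$ yields such a map in each of these cases:*

- *the reduction is strong;*
- *$|\mathcal X|=|\mathcal Y|$;*
- *$\mathcal X$ is a forest and $\mathcal Y$ has characteristic sets.*

**Proof.** Given such a map $f$, start enumerating $f(L)$ as soon as the characteristic set of $L$ has appeared. On a text of $L'$, the output is $\bigcup_{L\subseteq L'}f(L)=f(L')$. Finitely many queries to $K$ identify $f(L')$ from any of its indices.

In the first two cases of the converse, each member has exactly one image, and $(*)$ shows that inclusions are preserved. In the third case, choose images from the roots upwards. If $H$ was chosen for $L$ and $L'$ is a child of $L$, then by $(*)$ some image of $L'$ contains $D_H$ and hence $H$. □

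So the degrees of finite classes can be identified with the nonempty finite partial orders, and all of them belong to every $\mathbf D$. The following notation is used.

- $A_n$ and $C_n$ are the antichain and the chain with $n$ points.
- $V_m$ is the *star* with one point below $m$ incomparable points, and $nV_m$ consists of $n$ disjoint copies of it.
- $\Lambda$ is $V_2$ turned upside down.
- *Level $k$* is the interval $[A_k,C_k]$. It consists of the partial orders with $k$ points.

A relation is $\Sigma_2$ if it is defined without parameters by a formula whose prefix has the form $\exists\cdots\exists\forall\cdots\forall$. Such relations are closed under conjunction, disjunction and existential quantification. The main difficulty is to exclude infinite classes by such a formula.

**Remark 14.** An r.e. set $M$ is *maximal* if its complement is infinite and no r.e. set divides that complement into two infinite parts. Three known facts are needed.

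(a) If $M$ is maximal and a partial recursive $f$ takes infinitely many values outside $M$ on arguments outside $M$, then $f(k)=k$ for almost all $k\notin M$ [12, Remark 8].

(b) There are maximal sets of different Turing degrees [15].

(c) Every nonrecursive r.e. set is the disjoint union of two nonrecursive r.e. sets [6].

**Proposition 15.** *In each $\mathbf D$, the set $\{A_n:n\ge1\}$ is $\Sigma_2$.*

**Proof.** It is a $\Sigma_2$ statement that the degrees $\le x$ form a given finite ordering. If $x$ has at least three points and a comparable pair, then $A_3$ and $C_2$ are incomparable degrees below $x$. Hence $A_4$ is the only degree whose lower cone is a chain with four elements. Furthermore, $C_2$ is the only degree besides $A_3$ whose lower cone has three elements. So $A_1,\ldots,A_4$ and $C_2$ are $\Sigma_2$-definable.

Consider the following $\Sigma_2$ condition on $x$.

1. The degrees $\le x$ form a chain.
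2. There is a greatest degree strictly below $x$.
3. $x$ is comparable with every $y$ such that $C_2\not\le y$.

Each $A_n$ with $n\ge2$ satisfies it, since infinite classes lie above all $A_n$. No other finite degree does, as $C_2$ violates the third clause. It remains to exclude infinite $x$.

Call a class *discrete* if each member has a finite subset which lies in no other member. By $(*)$, discrete classes are not above $C_2$. By the first and third clauses, $x$ therefore lies below any two incomparable discrete classes whose degrees are in $\mathbf D$.

**Case 1: $\mathbf D_{Ex}$, $\mathbf D_{BC}$ or $\mathbf D_{All}$.** Every infinite $\mathcal X$ has incomparable subclasses $\mathcal X_0,\mathcal X_1$, so the first clause fails. These subclasses are built by finite extensions.

To defeat $r$ as a reduction from $\mathcal X_i$ to $\mathcal X_{1-i}$, choose an $L\in\mathcal X$ which has been neither placed nor banned. Choose it so that $r$ does not work on $L$ for $\mathcal X$, or so that $L$ has an image $H$ outside the current $\mathcal X_{1-i}$. This is possible because the current $\mathcal X_{1-i}$ is finite and languages on which $r$ works have no common images. Put $L$ into $\mathcal X_i$, and in the second situation ban $H$ from $\mathcal X_{1-i}$.

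**Case 2: $\mathbf D_{RE}$.** Take maximal sets with $M\not\le_T M'$. The classes
$$\{M\}\cup\{\{k\}:k\notin M\},\qquad\{M'\}\cup\{\{l\}:l\notin M'\}$$
are discrete, r.e. and learnable [12, Example 13]. It suffices to show that no infinite r.e. class $\{L_0,L_1,\ldots\}$ reduces to both. Then they are incomparable, and $x$ is finite.

Suppose that there are such reductions. Let $k_i$ and $l_i$ be the first numbers which they output on a uniformly recursive text of $L_i$. Put $f(k)=l_i$ for the least $i$ with $k_i=k$, and $g(l)=k_i$ for the least $i$ with $l_i=l$.

Apart from at most two languages, every $L_i$ has only images $\{k\}$ with $k\notin M$ and $\{l\}$ with $l\notin M'$. Each of these images determines the language. So, for such an $L_i$, the sets $\{f(k_i)\}$ and $\{g(f(k_i))\}$ are again images of $L_i$. As there are infinitely many languages, Remark 14(a) gives $g(f(k))=k$ for almost all $k\notin M$.

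The r.e. set $\{k:f(k)\in M'\}$ omits infinitely many $k\notin M$, so it contains only finitely many of them. Likewise, only finitely many $l\notin M'$ satisfy $g(l)\in M$. Hence, for almost all $k$,
$$k\notin M\iff g(f(k))=k\text{ and }f(k)\notin M'.$$
So the complement of $M$ is r.e. in $M'$. This gives $M\le_T M'$, a contradiction.

**Case 3: $\mathbf D_{Ind}$.** Split a maximal set $M$ into nonrecursive r.e. sets $M_0,M_1$. Let $E$ be the set of even numbers and $E_s=\{1\}\cup\{0,2,\ldots,2s\}$. For $j\in\{0,1\}$, put
$$\mathcal H_j=\{k*E:k\in\mathbb N\}\cup\{k*E_s:k\text{ enters }M_j\text{ at stage }s\}.$$
These are discrete, explanatorily learnable indexed families. They are not finitely learnable. Otherwise the data read before the conjecture on a recursive text of $k*E$ would bound the stage at which $k$ can enter $M_j$.

The claim is that every infinite indexed family below both $\mathcal H_0$ and $\mathcal H_1$ is finitely learnable. Take a one-one indexing $L_0,L_1,\ldots$ of it. Let $k_i,l_i$ be the labels which the two reductions output on a uniformly recursive text of $L_i$.

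Each number occurs at most twice among the $k_i$ and at most twice among the $l_i$. So the pairs $(k_i,l_i)$ lie on the graphs of two finite-to-one partial recursive functions. By Remark 14(a), almost every $i$ satisfies $k_i=l_i$ or $k_i\in M$ or $l_i\in M$. For these $i$, one can compute a finite $D_i\subseteq L_i$ which lies in no other member, as follows.

- If $k_i=l_i$, then one of the two targets has only one language with this label. Take the data read until both labels have been output.
- If $k_i$ is enumerated into $M$, then one can determine the members of $\mathcal H_0$ with this label. Read until the output is contained in only one member of $\mathcal H_0$, and take the data read. The case $l_i\in M$ is symmetric.

The finitely many remaining $D_i$ exist by $(*)$ and discreteness, and they can be stored in a table. A finite learner waits until some $D_i$ has appeared. This proves the claim.

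It follows that $\mathcal H_0$ and $\mathcal H_1$ are incomparable, so $x$ lies below both. All infinite finitely learnable indexed families are strongly equivalent [12, Theorem 12]. If $x$ were infinite, the degrees strictly below it would therefore be finite and of unbounded size. This contradicts the second clause. □

**Theorem 16.** *In each $\mathbf D$, the relations $\{(A_n,A_l,A_{n+l})\}$ and $\{(A_n,A_l,A_{nl})\}$, with $n,l\ge1$, are $\Sigma_2$.*

**Proof.** The degree $A_{k+1}$ is the antichain covering $A_k$, and $C_k$ is the greatest degree not above $A_{k+1}$. So successor and the map $A_k\mapsto C_k$ are $\Sigma_2$.

By Proposition 13, one moves upwards within a level by adding comparable pairs. Deleting a covering pair from a partial order leaves a partial order. Hence the height of a degree within its level is its number of comparable pairs.

**Two constants.** Anything definable within the finite cone below $C_4$ is $\Sigma_2$, since the cone can be listed. In level 4, the degrees of height two are $2V_1$, and $V_2$ and $\Lambda$ each with an added isolated point. Among these, only $2V_1$ lies below exactly one degree of height three. This defines $2V_1$.

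Let $v$ be a degree of height two in level 3 with $v\not\le2V_1$. The choice $v=V_2$ is allowed by Proposition 13. For weak reducibility it is the only choice. Indeed, $\{\{0\},\{1\},\{0,1\}\}$ reduces to $\{\{0\},\{0,2\},\{1\},\{1,3\}\}$: output the first datum $i$, and add $i+2$ if the other datum appears.

For strong reducibility, $v=\Lambda$ is allowed as well. In that case, reversing partial orders is an automorphism of the finite degrees which fixes all $A_k$, all $C_k$ and $2V_1$. The remaining quantifiers range over levels, so both choices of $v$ define the same relations on antichains. Thus one may assume $v=V_2$.

**Unions of stars.** For $k\ge4$, level $k$ has three degrees of height two. They arise from $V_2$, $2V_1$ and $\Lambda$ by adding isolated points; call them $v_k$, $w_k$ and $\lambda_k$. Among them, only $v_k$ is above $v$ and only $w_k$ is above $2V_1$. So they are uniformly $\Sigma_2$-definable from $A_k$.

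A degree of level $k$ is not above $\lambda_k$ iff no point has two points below it. This means that it is a disjoint union of stars and isolated points. One obtains the following $\Sigma_2$ descriptions within level $k$.

- $V_{k-1}$ is the greatest degree above neither $\lambda_k$ nor $w_k$.
- The greatest degree $H_k$ above neither $\lambda_k$ nor $v_k$ consists of $\lfloor k/2\rfloor$ two-element chains, with one isolated point if $k$ is odd.
- A degree has the form $nV_m$ with $n,m\ge1$ iff it is maximal among those not above $\lambda_k$ and the level has a greatest degree strictly below it.

In the last item, maximality says that there is no isolated point. The other condition says that deleting any comparable pair gives the same partial order up to isomorphism, that is, all stars have the same size.

**Arithmetic.** Let $x=nV_m$ and $j,l\ge4$. Proposition 13 applies to the forests $V_l$ and $H_j$. It shows that $V_{l-1}\le x$ and $V_l\not\le x$ hold iff $m=l-1$. In that case, $H_j\le x$ and $H_{j+1}\not\le x$ hold iff $j=2n+1$. The level of $x$ is then $nl$. Identifying $A_k$ with $k$, the relation
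$$R=\{(2n+1,\,l,\,nl):n\ge2,\ l\ge4\}$$
is therefore $\Sigma_2$. For $n,l\ge4$,
$$nl=k\iff\exists j,t\,[R(j,4,t)\wedge R(9,n,t)\wedge R(j,l,k)].$$
The products of $2$ and $3$ with $l\ge4$ are given by $R(5,l,k)$ and $R(7,l,k)$. A factor $1$ is trivial, and only finitely many other products remain. So multiplication is $\Sigma_2$.

Addition follows from Robinson's identity [19]: positive integers satisfy $n+l=k$ iff $(nk+1)(lk+1)=k^2(nl+1)+1$. □

**Theorem 17.** *In each $\mathbf D$, the existential theory is decidable and the $\exists\forall$-theory is undecidable.*

**Proof.** Theorem 16 effectively translates the solvability of a Diophantine equation in positive integers into a $\Sigma_2$ sentence. This problem is undecidable [16].

For the existential theory, it suffices to embed all finite partial orders, as Jain and Sharma [11] did for $\mathbf D_{Ex}$. Then a sentence with $n$ existential variables holds iff it holds in some partial order with at most $n$ points.

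For $S\subseteq\{1,\ldots,n\}$, take the disjoint union of $n$ stars in which the $i$-th is $V_{2i}$ for $i\in S$ and $V_{2i-1}$ otherwise. An injective order-preserving map sends different stars into different stars of at least the same size. By Proposition 13, these forests are ordered as the sets $S$ are ordered by inclusion. □

## 5 Beyond Mitotic Classes

Theorem 16 places a standard model of arithmetic in each $\mathbf D$. For the two countable orderings, it remains to prove an upper bound. This needs an argument, since reducibility quantifies over all texts.

**Theorem 18.** *The theories of $\mathbf D_{RE}$ and $\mathbf D_{Ind}$ are recursively isomorphic to true first-order arithmetic.*

**Proof.** The classes concerned are given by programs. A class is explanatorily learnable iff it is explanatorily learnable from its recursive texts [4]. So learnability is an arithmetical property of these programs.

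Suppose that $\mathcal X$ is explanatorily learnable and that $(\Theta,\psi)$ satisfies the conditions for a reduction to $\mathcal Y$ on all recursive texts of members of $\mathcal X$. Given any text $T$ of $L\in\mathcal X$, run a learner on $T$ and build a new sequence. While the conjecture is $e$, copy the symbols of $T_e$ in order, but wait before copying a number until it has appeared in $T$. After a mind change, continue with the beginning of the new $T_e$.

The result is $\sigma T_e$, where $e$ is the final conjecture and the content of the finite sequence $\sigma$ lies in $L$. This is a recursive text of $L$. Feeding it to $\Theta$, and padding the output with $\#$ while waiting, gives a reduction on all texts.

So reducibility between these classes is arithmetical. Theorem 16 and Myhill's theorem complete the proof. □

For the uncountable orderings, one has to code every set of numbers. This uses the following description of common lower bounds.

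**Remark 19.** Every explanatorily learnable class has a learner whose final conjecture depends only on the language [4]. Call this conjecture the *code* of the language. With $K$, it can be computed from any index $e$ of the language, as the limit on $T_e$.

A *matching* between two explanatorily learnable classes is a bijection between infinite subclasses such that it and its inverse are given on codes by partial $K$-recursive functions. A reduction from an infinite class induces a matching on that whole class: the language with code $e$ is sent to the content of $\Theta(T_e)$.

Call two degrees *compatible* if they have an infinite common lower bound. Two explanatorily learnable classes are compatible iff there is a matching between them. For one direction, a common lower bound is explanatorily learnable, and the two induced matchings can be combined. For the other, take the singletons $\{\langle e,e'\rangle\}$, where $e,e'$ are the codes of matched languages. This learnable class strongly reduces to both classes.

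**Theorem 20.** *The theories of $\mathbf D_{Ex}$, $\mathbf D_{BC}$ and $\mathbf D_{All}$ are recursively isomorphic to true second-order arithmetic.*

**Proof.** The upper bound is as in Corollary 12. A degree is infinite iff it is above all $A_n$, so compatibility is definable.

For $m\ge3$, call $y$ *$m$-rich* if $nV_m\le y$ for all $n\ge2$. By the proof of Theorem 16, this is definable from $A_m$ and the parameter $v=V_2$. Let $\mathrm{Set}(c)$ consist of those $m\ge3$ for which the following holds:

> There is an $m$-rich $y\le c$ such that every $(m+1)$-rich $z\le c$ has an infinite lower bound which is not compatible with $y$.

It suffices to show that every $S\subseteq\{3,4,\ldots\}$ equals $\mathrm{Set}(c)$ for some $c\in\mathbf D_{Ex}$. Set quantifiers can then be replaced by quantifiers over pairs $(v,c)$. Other values of $v$ do no harm, since they also define sets of numbers. For $S=\emptyset$, take $c=A_1$. Now let $S\ne\emptyset$.

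**Construction.** Let $\varphi^K_e$ be the $e$-th binary partial $K$-recursive function. Choose $B=\{b_0<b_1<\cdots\}$ such that $b_{i+1}$ exceeds all defined values $\varphi^K_e(b,j)$ with $e,b,j\le b_i$. For $b\in B$, let
$$G_{b,0}=b*\emptyset,\qquad G_{b,j}=b*\{j\}\quad(1\le j\le b).$$
Choose a function $f$ from a subset of $B$ to $S$ which satisfies $f(b)\le b$ and takes each value in $S$ infinitely often. Let $c$ be the degree of
$$\mathcal C=\{G_{b,j}:b\in\operatorname{dom}f,\ j\le f(b)\}.$$
This is a class of finite sets, so it is explanatorily learnable.

**Verification.** First, a matching between subclasses of $\mathcal C$ changes the labels of only finitely many languages. Indeed, the label assigned to $G_{b,j}$ is $\varphi^K_e(b,j)$ for a fixed $e$. For $b=b_i\ge e$ it is smaller than $b_{i+1}$, and hence at most $b$. The same argument applies to the inverse matching.

Second, let $\mathcal Y\le\mathcal C$ be $m$-rich. Then the induced matching sends infinitely many members of $\mathcal Y$ to roots $G_{b,0}$ with $f(b)\ge m$.

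To see this, note that each label occurs only finitely often in $\mathcal C$. By $(*)$, each $L\in\mathcal Y$ has a finite subset which lies in only finitely many members of $\mathcal Y$. Adding finitely many elements of $L$ turns it into a characteristic set. By Proposition 13, infinitely many $L\in\mathcal Y$ therefore have at least $m$ proper supersets in $\mathcal Y$. Each image $H$ of such an $L$ is finite, so by $(*)$ it has at least $m$ proper supersets in $\mathcal C$. Thus $H$ is a root as required.

Now let $m\in S$. The class $\mathcal Y=\{G_{b,j}\in\mathcal C:f(b)=m\}$ is $m$-rich. By the second observation, every $(m+1)$-rich $\mathcal Z\le\mathcal C$ has an infinite subclass which is matched to roots with $f(b)>m$. By the first observation, there is no matching between this subclass and $\mathcal Y$. Hence $m\in\mathrm{Set}(c)$.

Finally, let $m\ge3$ with $m\notin S$, and let $\mathcal Y\le\mathcal C$ be $m$-rich. There is an infinite set $B'$ of labels whose roots are matched with members of $\mathcal Y$ and which satisfy $f(b)\ge m$. As $m\notin S$, they satisfy $f(b)\ge m+1$. So
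$$\mathcal Z=\{G_{b,j}:b\in B',\ j\le m+1\}$$
is an $(m+1)$-rich subclass of $\mathcal C$.

If $\mathcal X\le\mathcal Z$ is infinite, then infinitely many of its members are matched to languages $G_{b,j}$ with the same $j$. Composing with $G_{b,j}\mapsto G_{b,0}$ and then with the matching back to $\mathcal Y$ shows that $\mathcal X$ and $\mathcal Y$ are compatible. Hence $m\notin\mathrm{Set}(c)$. □

The theories of $\mathbf D_{Ex}$ and $\mathbf M_{Ex}$ thus have the same complexity, although the two codings are different. It is left open whether $\mathbf M_{Ex}$ is definable in $\mathbf D_{Ex}$, and whether either ordering has a nontrivial automorphism.
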